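\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\title{Scaling Markov logic networks one level at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a Markov logic network are scaled with the domain size so that asymptotic probabilities exist and still depend on the weights. We show that no scaling of the weight achieves this for all the literals of a conjunction or clause, if their relation symbols are distinct and their numbers of variables differ. We then give a semantics under which all these literals do retain the influence of the weight. It alternates between summing out atoms and scaling, and it is the only semantics with three simple properties. For all quantifier-free networks over a single-sorted relational signature of any arity, we prove that first-order sentences converge for all weights, that the weighted formulas converge for almost all weights, and that all first-order queries converge for small weights. We give an algorithm for these limits. Under a sign condition, the asymptotic probability of a weighted formula increases strictly with its weight.
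\end{abstract}

\subsubsection*{Keywords}
Markov logic networks, Scaling by domain size, Asymptotic probabilities, Multiscale entropy

\section{Introduction}

A Markov logic network (MLN) is a template that can be applied to a domain of any size. Its weights, however, do not keep their meaning as the domain grows. Poole et al.\ (2014) found that probabilities often tend to limits which do not depend on the weights at all. Mittal et al.\ (2019) responded with domain-size aware MLNs (DA-MLNs), in which the weight of a formula is divided by the largest number of connections of any of its literals.

Weitk\"amper (2021) showed that this only moves the problem. In the DA-MLN given by $P\wedge Q(x)\wedge R(x,y)$, the probability of $Q(x)$ tends to $\frac12$ for every positive weight. He argued that no single factor can suit literals with different numbers of connections, and he therefore turned to directed models, where asymptotic probabilities can be computed by recursion along an acyclic graph. The undirected problem has remained open. Koponen (2025) records that no rescaling is known which always keeps the limits of atoms dependent on the weights, and asks what would make any rescaling the right one.

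\subsection{Aims of the Paper}

We pursue three aims. Throughout, weighted formulas are quantifier-free, and signatures are single-sorted and have no constants. Arities and numbers of variables are arbitrary.

The first is to show that the obstacle is real. Consider a conjunction or clause with distinct relation symbols, and two of its literals with different numbers of variables. However the weight varies with the domain size, either one literal becomes deterministic or the probability of the other tends to $\frac12$ (Theorem \ref{thm:nogo}).

The second is to find the semantics that removes the obstacle. We sum out the atoms with the most variables, divide the logarithm of the result by roughly the domain size, and repeat. We call the outcome a \emph{level-scaled} MLN. It uses the same formulas and weights as an MLN and needs no aggregation function or acyclicity condition. It is the only semantics which is uniform at weight zero, scales the literals with the most variables by their own number of connections, and keeps the influence between formulas symmetric (Theorem \ref{thm:unique}).

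The third is to determine the asymptotic behaviour of all level-scaled MLNs.
\begin{itemize}
\item First-order sentences have computable limits for all weights, and the weighted formulas have computable limits for almost all weights (Theorem \ref{thm:limit}).
\item For small weights, every first-order query has a limit, which is analytic in the weights. We give the first-order effect of every weight on every atom (Theorem \ref{thm:small}).
\item For the formulas of Theorem \ref{thm:nogo} and every nonzero weight, the probability of every literal stays away from $0$, $\frac12$ and $1$ (Theorem \ref{thm:literals}).
\item In any network, the asymptotic probability of a formula increases strictly with its weight, provided the formula meets a sign condition (Theorem \ref{thm:strict}).
\end{itemize}
The limits of the weighted formulas carry over to DA-MLNs in which the literals of each formula have equally many connections and do not repeat variables (Corollary \ref{cor:balanced}). Weitk\"amper (2021) had suggested that such networks might admit an analysis of this kind.

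\subsection{Prior Research on Scaling and Convergence}

Jain, Barthels and Beetz (2010) first let weights depend on the domain size. Theorem \ref{thm:nogo} covers every such dependence. Schulte et al.\ (2014) use proportions in the conditional distribution of each atom separately, but those conditionals need not come from a joint distribution. Jaeger and Schulte (2018) identified restrictive fragments whose probabilities do not depend on the domain size. Ku\v{z}elka et al.\ (2018) and Chen et al.\ (2024) studied learning across domain sizes.

The closest convergence results are those of Koponen (2025), for one unary symbol, and of Tousinejad and Koponen (2026), for Boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$. The latter show that without scaling, first-order sentences need not converge. With the weights scaled by $1/n$ they do converge, but the probability of $R(x,y)$ then always tends to $\frac12$.

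Two of our tools have a history outside Markov logic. Nested Gibbs measures with several temperatures are known in statistical physics (Contucci et al., 2019), and Asadi and Abbe (2020) characterise them as maximisers of a multiscale entropy. Proposition \ref{prop:basic}(a) is an instance of their result. Removing correlations by conditioning on a few elements is the method of Raghavendra and Tan (2012). Jain, Koehler and Risteski (2019) applied it to free energies, and Austin and Tao (2010) condition level by level in infinite exchangeable hypergraphs.

There are also precedents for our approximation theorem (Theorem \ref{thm:approx}) when all atoms have the same number of variables. These are due to Jain, Koehler and Mossel (2018) for unary atoms, and to Chatterjee and Diaconis (2013) and Chatterjee and Dembo (2016) for graphs. Carenini and Seth (2026) give polynomial bounds for a related sampling problem in property testing. Here we have to preserve entropies of the different orders $1,n,n^2,\dots$ simultaneously.

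\section{Markov Logic Networks and Their Scalings}

In this section we fix our notation and recall the existing semantics.

\subsection{Terminology}

We fix a finite relational signature of maximal arity $r\ge1$. Symbols of arity $0$ are \emph{propositions}. Formulas are quantifier-free and without equality unless we call them first-order. A \emph{network} is a list of formulas $\varphi_1,\dots,\varphi_d$ with a weight vector $w\in\mathbb{R}^d$. We write $\|w\|=\sum_i|w_i|$, and $k\ge r$ is a bound on the number of variables in each formula. A \emph{world} $X$ is a structure on $[n]=\{1,\dots,n\}$, where $n\ge k$.

The \emph{level} of an atom is the number of distinct variables or elements in it. The level of a formula is the highest level of its atoms, and $\top$ has level $-1$. For $S\subseteq[n]$ with $|S|\le r$, the \emph{cell} $X_S$ lists the truth values of the ground atoms whose set of elements is exactly $S$. Let $b\ge1$ bound the number of atoms in a cell. We write $X_{\subseteq S}$ and $X_{\subsetneq S}$ for the cells of all subsets and of all proper subsets of $S$. Similarly $X_j$, $X_{<j}$ and $X_{\le j}$ list the atoms of the indicated levels. Sums over sets $S$ always range over $|S|\le r$.

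Put $(n)_j=n(n-1)\cdots(n-j+1)$. Let $t_\varphi(X)$ be the proportion of the injective groundings of $\varphi$ that are true in $X$, and let
\[
U_w(X)=\sum_i w_i\,t_{\varphi_i}(X).
\]
The values of $U_w$ lie in an interval of length $\|w\|$ that does not depend on $n$. Moreover, $U_w(X)$ is the average of $U_w(X_{\subseteq K})$ over the $k$-element sets $K\subseteq[n]$. A $j$-element set lies in a proportion $(k)_j/(n)_j$ of these sets. Therefore
\begin{equation}\label{eq:flip}
\text{flipping one ground atom of level $j$ changes $U_w$ by at most } k^r\|w\|/(n)_j .
\end{equation}

The probability of a formula is that of any of its injective groundings. We write $\sigma(x)=e^x/(1+e^x)$ for the sigmoid function, $\ee_i$ for the $i$th unit vector and $H$ for entropy in natural units. By \emph{divergence} we mean Kullback--Leibler divergence. Pinsker's inequality says that the divergence is at least twice the square of the total variation distance.

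\subsection{Ordinary and Domain-size Aware Networks}

An ordinary MLN (Richardson and Domingos, 2006) gives $X$ a probability proportional to $\exp(\sum_i w_in_i(X))$, where $n_i(X)$ counts all true groundings of $\varphi_i$. In a formula with $k'$ variables, a literal of level $j$ has the \emph{connection number} $n^{k'-j}$. A DA-MLN divides each weight by the largest connection number in its formula.

\section{Asymptotic Probabilities under Arbitrary Scalings of the Weight}

We now show that no other way of scaling a weight can do better. Call a formula \emph{simple} if it is a conjunction or a disjunction of literals with pairwise distinct relation symbols.

\begin{theorem}\label{thm:nogo}
Let $\alpha$ and $\beta$ be atoms of a simple formula $\varphi$, with $\alpha$ of lower level than $\beta$. Let $\PP_{v,n}$ be the distribution of the ordinary MLN $\varphi:v$ on $[n]$. Then
\[
\lim_{n\to\infty}\ \sup_{v\in\mathbb{R}}\ \PP_{v,n}(\alpha)\,\PP_{v,n}(\neg\alpha)\,\bigl|\PP_{v,n}(\beta)-\tfrac12\bigr|=0 .
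\]
\end{theorem}

\begin{proof}
By complementing relations and changing the sign of $v$, we may assume that $\varphi$ is a conjunction of $l$ atoms. Let it have $k'$ variables, and let $j<j'$ be the levels of $\alpha$ and $\beta$. Permuting the values of a single variable permutes the instances of each atom and preserves the number of true groundings. Hence all instances of an atom, injective or not, have the same probability. We distinguish three cases.

Suppose that $v\le0$. Under the uniform distribution, all instances of $\alpha$ are false with probability $2^{-n^j}$, and then no grounding is true. So the density of $\PP_{v,n}$ with respect to the uniform distribution is at most $2^{n^j}$, and the divergence is at most $n^j$. The divergence from a product measure is at least the sum of the divergences of the marginals. Pinsker's inequality gives $2n^{j'}(\PP_{v,n}(\beta)-\frac12)^2\le n^j$.

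Suppose that $0<v\le n^{j-k'+1/2}$. Given all other atoms, the log-odds of an instance of $\beta$ lie between $0$ and $vn^{k'-j'}\le n^{-1/2}$. In both cases so far, $|\PP_{v,n}(\beta)-\frac12|\le n^{-1/2}$.

Suppose finally that $v>n^{j-k'+1/2}$. Let $\xi$ be an assignment to the instances of those atoms of $\varphi$ that have level at most $j$, and let $\xi_1$ make them all true. Then
\[
\PP_{v,n}(\xi_1)/\PP_{v,n}(\xi)=\EE[e^{vM}\mid\xi],
\]
where $M$ is the number of true groundings gained on replacing $\xi$ by $\xi_1$. Every atom has probability at least $\frac12$ given all the others. So if $\xi$ falsifies a proportion of at least $n^{-1/4}$ of the instances of $\alpha$, then $\EE[M\mid\xi]\ge2^{-l}n^{k'-1/4}$. Jensen's inequality then gives $\PP_{v,n}(\xi)\le\exp(-2^{-l}n^{j+1/4})$. There are at most $2^{ln^j}$ assignments $\xi$, so $\PP_{v,n}(\neg\alpha)\to0$ uniformly in this range of $v$.
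\end{proof}

\section{Level-scaled Markov Logic Networks}

Every scaling of the weights divides first and sums over worlds afterwards. In this section we interleave the two operations, and we show that there is only one way of doing so with three natural properties.

\subsection{Definition and Examples}

\begin{definition}\label{def:level}
Given a network, put $V_r=U_w$, and for $j=r,\dots,0$ put
\[
V_{j-1}(X_{<j})=\frac1{(n)_j}\log\sum_{X_j}\exp\bigl((n)_j\,V_j(X_{\le j})\bigr).
\]
The \emph{level-scaled} distribution $\PP_n=\PP_{w,n}$ is given by
\[
\PP_n(X_j\mid X_{<j})=\exp\bigl((n)_j\,(V_j-V_{j-1})\bigr),\qquad j=0,\dots,r.
\]
The number $F_n(w)=V_{-1}$ is its \emph{free energy}.
\end{definition}

From now on $\PP$ refers to this semantics. If $\varphi$ has $k'\ge j$ variables, then $(n)_j\,t_\varphi$ is its number of true injective groundings divided by $(n-j)_{k'-j}$. This divisor is the connection number of a literal of level $j$, counted over injective groundings. Each level is thus scaled by its own connection number.

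\begin{example}
Consider $P\wedge Q(x)\wedge R(x,y):w$. Given $P$ and $Q(1)$, the odds of $R(1,2)$ are $e^w$. Summing out level $2$ gives
\[
nV_1=\mathrm{const}+1_P\,|Q|\log\tfrac{1+e^w}2,
\]
so the odds of $Q(1)$ given $P$ are $(1+e^w)/2$. Summing out level $1$ shows that the odds of $P$ are $(3+e^w)/4$. All other conditional odds are $1$. It follows that each of the three atoms has probability $(3+e^w)/(7+e^w)$ for every $n\ge2$.

Similarly, for $P\to R(x):w$ we obtain $\PP_n(P)=(1+e^w)/(1+3e^w)$ and $\PP_n(R(x))=2e^w/(1+3e^w)$. These are the two formulas on which Weitk\"amper (2021) showed both MLNs and DA-MLNs to fail.
\end{example}

\begin{example}
Consider $R(x,y)\wedge Q(x)\to Q(y):w$. Given $Q$, the edges are independent. An edge from $Q$ to its complement has probability $\sigma(-w)$, and any other edge has probability $\frac12$. The set $Q$ has probability proportional to $\exp(L|Q|(n-|Q|)/(n-1))$, where $L=\log\frac{1+e^{-w}}2>-1$. With $H_2$ the binary entropy, the function $Lp(1-p)+H_2(p)$ is strictly concave and symmetric about $\frac12$. Hence $|Q|/n\to\frac12$ in probability, and the limit is a block model in which $w$ controls the edges between the blocks.
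\end{example}

For a distribution $\mu$ on worlds, define
\[
\Phi_w(\mu)=\EE_\mu U_w+\sum_{j=0}^r\frac{H_\mu(X_j\mid X_{<j})}{(n)_j}.
\]

\begin{proposition}\label{prop:basic}
For every network the following hold.
\begin{enumerate}
\item[(a)] $\PP_n$ is the unique maximiser of $\Phi_w$, and the maximum is $F_n(w)$.
\item[(b)] $F_n$ is smooth and convex, and $\partial F_n/\partial w_i=\PP_n(\varphi_i)$.
\item[(c)] Given all other atoms of level at most $j$, a ground atom of level $j$ takes each truth value with probability at least $\sigma(-k^r\|w\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The conditional probabilities telescope to
\begin{equation}\label{eq:tele}
\sum_j\frac{\log\PP_n(X_j\mid X_{<j})}{(n)_j}=U_w(X)-F_n(w).
\end{equation}
Taking expectations, we see that $F_n(w)-\Phi_w(\mu)$ is a positive combination of the conditional divergences of $\mu$ from $\PP_n$. This proves (a), and it shows that $F_n$ is a maximum of affine functions. Differentiating the recursion gives
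\begin{equation}\label{eq:diff}
\partial V_{j-1}/\partial w_i=\EE[\partial V_j/\partial w_i\mid X_{<j}]=\EE[t_{\varphi_i}\mid X_{<j}],
\end{equation}
and (b) follows. Each step of the recursion is monotone and commutes with adding constants, so the bound (\ref{eq:flip}) passes from $U_w$ to $V_j$. This proves (c).
\end{proof}

\subsection{Uniqueness of the Semantics}

Fix $n\ge r$. By a \emph{semantics} on $[n]$ we mean an assignment of a positive, isomorphism-invariant distribution $\PP'$ to every network whose formulas have at most $n$ variables. We require it to be continuously differentiable in the weights and to ignore formulas of weight $0$. Consider three properties.
\begin{enumerate}
\item[(S1)] If all weights are $0$, then $\PP'$ is uniform.
\item[(S2)] If $\varphi$ has level at most $j$, then raising its weight by $s$ multiplies $\PP'(X_j\mid X_{<j})$ by $\exp(s\,(n)_j\,t_\varphi)$, up to renormalisation.
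\item[(S3)] $\partial\PP'(\varphi_i)/\partial w_l=\partial\PP'(\varphi_l)/\partial w_i$ for all $i$ and $l$.
\end{enumerate}
Property (S2) scales the literals of highest level by their connection number. It says nothing about the effect of a formula on its other literals. Property (S3) says that influence has no direction. Ordinary MLNs satisfy it with expected counts in place of probabilities.

\begin{theorem}\label{thm:unique}
The level-scaled semantics is the only semantics on $[n]$ that satisfies (S1)--(S3).
\end{theorem}

\begin{proof}
It clearly satisfies (S1). It satisfies (S2) because adding a function of $X_{\le j}$ to $U_w$ adds the same function to $V_j$, and (S3) by Proposition \ref{prop:basic}(b).

Let $\PP'$ satisfy the three properties. Extend a given list of formulas by $\top$ and, for every $j$, by all complete descriptions of the atoms of level at most $j$ in $n$ variables. The proportions of the formulas of level at most $j$ then span the isomorphism-invariant functions of $X_{\le j}$. By (S3) there is a function $F'$ on the extended weight space with $\partial F'/\partial w_i=\PP'(\varphi_i)$ and $F'(0)=F_n(0)$.

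Let $W_j$ be the space of weight vectors supported on formulas of level at most $j$. We show by induction that $F'=F_n$ on $W_j$. This holds for $j=-1$, since formulas without atoms have the same probability in every semantics.

Let $w\in W_j$, and write $V^w_{j-1}$ to display the weights. By the spanning property there is a smooth path $v:[0,1]\to W_{j-1}$ with $v(1)=0$ and
\[
U_{v(s)}=V^w_{j-1}-V^{sw}_{j-1}.
\]
Along $\gamma(s)=sw+v(s)$, the function $V_{j-1}$ is constantly $V^w_{j-1}$. By (\ref{eq:diff}), $\EE[U_{\gamma'(s)}\mid X_{<j}]=0$ in the level-scaled semantics with weights $\gamma(s)$. By (S1) and (S2), both semantics have the same conditional distribution of $X_j$ given $X_{<j}$ at weights in $W_j$. Since $U_{\gamma'(s)}$ depends only on $X_{\le j}$, it has mean zero in both. Hence $F'$ and $F_n$ are constant along $\gamma$. They agree at $\gamma(0)\in W_{j-1}$, so they agree at $\gamma(1)=w$.

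For $j=r$ we conclude that the gradients of $F'$ and $F_n$ agree everywhere. So every isomorphism class of worlds has the same probability in both semantics, and by invariance so does every world.
\end{proof}

\section{Asymptotic Probabilities}

In this section we prove convergence and give an algorithm for the limits. Since there is no acyclic graph to recurse along, we first approximate the free energy by directed models with hidden variables.

\subsection{Approximation by Local Models}

\begin{definition}
A \emph{local model} $\nu$ on $[n]$ consists of a finite set $\mathcal Y$ and a kernel $\nu(X_S,Y_S\mid Y_{\subsetneq S})$ for every $S\subseteq[n]$ with $|S|\le r$, where the hidden variable $Y_S$ takes values in $\mathcal Y$. The pairs $(X_S,Y_S)$ are drawn in order of $|S|$, each with fresh randomness. We put
\[
\Psi_w(\nu)=\EE_\nu U_w+\sum_S\frac{H_\nu(X_S\mid Y_{\subsetneq S})}{(n)_{|S|}},
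\qquad G_n(w)=\sup_\nu\Psi_w(\nu).
\]
\end{definition}

Conditioning reduces entropy, so $H_\nu(X_j\mid X_{<j})\ge\sum_{|S|=j}H_\nu(X_S\mid Y_{\subsetneq S})$. Hence $G_n\le F_n$. The next theorem gives an approximate converse, even between different domain sizes. Let
\[
\rho_m=4r\sqrt{bk^{r+1}}\;m^{-1/2^{r+1}}.
\]

\begin{theorem}\label{thm:approx}
For every network and all $m,n\ge k$, we have $G_n(w)\ge F_m(w)-\rho_m(\|w\|+b)$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\rho_m/(2r)$ and $\lambda=4k^{r+1}/\varepsilon^2$, so that $m=(\lambda b)^{2^r}$. If $\varepsilon\ge1$, the uniform model suffices, because it maximises every entropy term and loses at most $\|w\|$ in $\EE U_w$. So assume $\varepsilon<1$, and let $X$ be a world on $[m]$ with distribution $\PP_m$.

\emph{Naming constants.} We choose sets $\emptyset=C_r\subseteq\dots\subseteq C_0\subseteq[m]\setminus[k]$, whose elements will serve as constants. For $I\subseteq[m]\setminus C_j$ with $|I|\le j$, we define a list $Y^j_I$ of truth values by $Y^r_I=X_I$ and
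\[
Y^{j-1}_I=\bigl(Y^j_{I\cup J}\ :\ J\subseteq C_{j-1}\setminus C_j,\ |I\cup J|\le j\bigr).
\]
We read these lists as bit strings by enumerating $I$ in increasing order. Taking $J=\emptyset$ shows that $Y^{j-1}_I$ contains $Y^j_I$.

Put $u_j=|C_j|+1$, $B_r=b$ and $B_{j-1}=B_ju_{j-1}$, so that $u_j\le B_j$. Then $Y^j_I$ has at most $B_ju_j^{j-|I|}$ bits. Indeed, if $s=|C_{j-1}\setminus C_j|$ and $p=j-|I|$, then the length of $Y^{j-1}_I$ is by induction at most
\[
\sum_{i\le p}\binom si B_ju_j^{p-i}\le B_j(s+u_j)^p=B_{j-1}u_{j-1}^{p-1}.
\]

Suppose that $C_j$ has been chosen, with $j\ge1$ and $\lambda B_j\le(\lambda b)^{2^{r-j}}$. For disjoint $I,J\subseteq[m]\setminus C_j$ with $|I|=j$ and $|J|=s$, let
\[
h(s)=H\bigl(Y^j_I\ \big|\ Y^j_{I'}:I'\subseteq I\cup J,\ |I'|\le j,\ I'\ne I\bigr).
\]
This depends only on $s$, since $\PP_m$ is invariant under permutations. It is nonincreasing in $s$ and lies in $[0,B_j]$. Let $L=\lceil k^rB_j/\varepsilon^2\rceil$. As $k+|C_j|+Lk\le\lambda B_j\le m$, the value $h(Lk)$ is defined. So some $s\in\{0,k,\dots,(L-1)k\}$ satisfies
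\[
h(s)-h(s+k)\le\varepsilon^2/k^r.
\]
We obtain $C_{j-1}$ by adding $s$ new elements of $[m]\setminus[k]$ to $C_j$. Then $u_{j-1}\le\lambda B_j$, so $\lambda B_{j-1}\le(\lambda B_j)^2$ and the construction can continue. At the end we have $\lambda B_0\le m$.

\emph{Approximate independence.} For $I\subseteq[m]\setminus C_{j-1}$ with $|I|=j$, let $Z_I=(Y^{j-1}_{I'})_{I'\subsetneq I}$. This is the condition in the definition of $h(s)$ for $J=C_{j-1}\setminus C_j$. Let $\kappa_j$ be the conditional distribution of $Y^j_I$ given $Z_I$, taken to be a point mass on conditions of probability zero. By invariance it does not depend on $I$.

Let $A^j$ be the list of all $Y^j_I$ with $I\subseteq[k]$ and $|I|\le j$. For a $j$-element set $I\subseteq[k]$, the entropy of $Y^j_I$ given $A^{j-1}$ and the strings $Y^j_{I'}$ of all other such sets is $h(s+k-j)\ge h(s+k)$. Now compare the joint distribution of these strings given $A^{j-1}$ with the product $\prod_I\kappa_j(\cdot\mid Z_I)$. By the chain rule, the expected divergence is
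\[
\sum_IH(Y^j_I\mid Z_I)-H\bigl((Y^j_I)_I\mid A^{j-1}\bigr)\le\binom kj\bigl(h(s)-h(s+k)\bigr)\le\varepsilon^2 .
\]
By Pinsker's inequality, the expected total variation distance is at most $\varepsilon$.

\emph{The local model.} On $[n]$, draw $\tilde Y_\emptyset$ from the distribution of $Y^0_\emptyset$. For $|S|=j\ge1$, draw $\tilde Y_S$ from $\kappa_j(\cdot\mid\tilde Z_S)$. Here $\tilde Z_S$ is read off from $\tilde Y_{\subsetneq S}$, which is possible because $Y^{|I|}_I$ contains $Y^i_I$ for every $i\ge|I|$. In the same way we read off the cell $\tilde X_S$ from $\tilde Y_S$. This defines a local model $\nu$.

For a $k$-element set $K\subseteq[n]$, let $\tilde A^j$ be the analogue of $A^j$ on $K$. It arises from $\tilde A^{j-1}$ by applying the product kernel above and discarding some bits. By induction, $\tilde A^j$ and $A^j$ are within total variation distance $j\varepsilon$. For $j=r$ this gives
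\begin{equation}\label{eq:energy}
\EE_\nu U_w\ge\EE_{\PP_m}U_w-r\varepsilon\|w\|.
\end{equation}

\emph{Entropy.} Level $0$ has the same distribution in both models. For $j\ge1$, let $\eta_j=H(X_I\mid Z_I)$, where $|I|=j$. The entropy of the cell under $\kappa_j(\cdot\mid z)$ is a function of $z$ with values in $[0,b]$. Hence $H(\tilde X_S\mid\tilde Y_{\subsetneq S})\ge\eta_j-(j-1)\varepsilon b$, and level $j$ contributes at least $\eta_j/j!-\varepsilon b$ to $\Psi_w(\nu)$.

To bound the contribution of level $j$ to $\Phi_w(\PP_m)$, we first reveal all the strings $Y^{j-1}_I$. Together they have at most
\[
\sum_{i<j}\binom{m-|C_{j-1}|}{i}B_{j-1}u_{j-1}^{j-1-i}\le B_0(m+1)^{j-1}
\]
bits. After that, a cell of level $j$ has entropy at most $\eta_j$ if it avoids $C_{j-1}$, and at most $b$ otherwise. The proportion of cells of the second kind is at most $jB_0/m$. Since $m\ge16k^4$, we have $(m+1)^{j-1}/(m)_j\le2/m$. Using $B_0/m\le1/\lambda\le\varepsilon/4$, we obtain
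\[
\frac{H(X_j\mid X_{<j})}{(m)_j}\le\frac{H(X_j)}{(m)_j}\le\frac{2B_0}m+\frac{\eta_j}{j!}+\frac{bB_0}m\le\frac{\eta_j}{j!}+\varepsilon b .
\]
Together with (\ref{eq:energy}), this gives $\Psi_w(\nu)\ge\Phi_w(\PP_m)-r\varepsilon\|w\|-2r\varepsilon b$. The theorem follows from Proposition \ref{prop:basic}(a).
\end{proof}

Applying the theorem in both directions and using $G_n\le F_n$, we obtain:

\begin{corollary}\label{cor:free}
$F_n$ and $G_n$ converge to the same convex function $F$. For $n\ge m\ge k$,
\[
|F_n(w)-F_m(w)|\le\rho_m(\|w\|+b).
\]
\end{corollary}

\subsection{The Algorithm}

To bound the probability of $\varphi_i$ on all large domains, we evaluate the free energy at three nearby weight vectors on a single domain of size $m$. We then widen the two difference quotients by the error term of Corollary \ref{cor:free}. Any other quantifier-free query can be added to the network with weight $0$. In pseudocode:
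\begin{align*}
\mathtt{lower}(m)&=\bigl(F_m(w)-F_m(w-s\ee_i)-2\delta\bigr)/s\\
\mathtt{upper}(m)&=\bigl(F_m(w+s\ee_i)-F_m(w)+2\delta\bigr)/s\\
&\quad\mathtt{where}\ s=\sqrt{\rho_m},\quad\delta=\rho_m(\|w\|+s+b).
\end{align*}
The algorithm increases $m$ until the two bounds are as close as desired. Weights are assumed to be available to any required precision.

\begin{theorem}\label{thm:limit}
For every level-scaled network the following hold.
\begin{enumerate}
\item[(a)] For all weights and all $n\ge m\ge k$, we have $\mathtt{lower}(m)\le\PP_n(\varphi_i)\le\mathtt{upper}(m)$.
\item[(b)] Wherever $\partial F/\partial w_i$ exists, it equals $\lim_n\PP_n(\varphi_i)$, and the algorithm computes it to any precision. For any values of the other weights, this excludes only countably many values of $w_i$. For Lebesgue-almost all $w$, it applies to all $i$.
\item[(c)] For all weights, every first-order formula is equivalent to a fixed quantifier-free one (with equality) with probability tending to $1$. The probability of every first-order sentence has a computable limit.
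\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:basic}(b), $\PP_n(\varphi_i)$ lies between the backward and the forward difference quotient of $F_n$. Corollary \ref{cor:free} now gives (a). As $m\to\infty$, both $s$ and $\delta/s$ tend to $0$, so the bounds converge to the one-sided derivatives of $F$. A convex function of one variable is differentiable outside a countable set, and a convex function of several variables is differentiable almost everywhere. This proves (b).

For (c), fix $l$ distinct elements and a complete description of the atoms that involve a further element $y$ and no elements other than these. If the description has $c$ atoms, then the $n-l$ candidates for $y$ give disjoint sets of $c$ ground atoms. Reveal all ground atoms in order of level. By Proposition \ref{prop:basic}(c), each takes a prescribed value with conditional probability at least $p=\sigma(-k^r\|w\|)$. By comparison with independent trials, the probability that no candidate fits is at most $(1-p^c)^{n-l}$. A union bound over $n^l$ tuples shows that every extension axiom has probability tending to $1$.

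The extension axioms admit effective quantifier elimination (see Fagin, 1976). In particular, they reduce a sentence to a Boolean combination of propositions. Finally, $\PP_n(X_0)$ is proportional to $\exp V_0(X_0)$, and $V_0(X_0)$ is the free energy of the network in which the propositions are replaced by their values and removed from the signature. By Corollary \ref{cor:free}, it converges at an explicit rate.
\end{proof}

Part (b) covers all atomic queries if the network contains a unit clause for every atom. By (c), it covers all first-order queries with $l$ free variables if the network contains all complete descriptions in $l$ variables.

\subsection{Small Weights}

For small weights there are no exceptions, and the limit needs no hidden variables. Let $\mathcal G$ be the finite-dimensional space of tuples $g=(g_0,\dots,g_r)$, where $g_j$ is an isomorphism-invariant function of worlds on $[j]$ that is \emph{centred}: its average over the cell $X_{[j]}$ is zero for all values of the other cells. Let $q^g$ draw the cells in order of size, each with fresh randomness and with
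\[
q^g(X_S\mid X_{\subsetneq S})\propto\exp g_{|S|}(X_{\subseteq S}).
\]
This family is \emph{projective}, meaning that the probability of a quantifier-free formula does not depend on the domain size. For an atom $\alpha$ of $\varphi$, let $\mathrm{Inf}(\alpha,\varphi)=q^0(\varphi\mid\alpha)-q^0(\varphi\mid\neg\alpha)$, where $q^0$ is the uniform distribution.

\begin{theorem}\label{thm:small}
There is $\omega>0$, depending only on the signature and $k$, with the following property. For $\|w\|<\omega$ there is $g(w)\in\mathcal G$, analytic in $w$, such that $\PP_n(\psi)\to q^{g(w)}(\psi)$ for every quantifier-free $\psi$ in any number of variables. Hence every first-order query converges. For an atom $\alpha$,
\[
\lim_n\PP_n(\alpha)=\frac12+\frac14\sum_iw_i\sum_{\alpha'}\mathrm{Inf}(\alpha',\varphi_i)+O(\|w\|^2),
\]
where $\alpha'$ ranges over the distinct atoms of $\varphi_i$ that equal $\alpha$ up to a renaming of variables.
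\end{theorem}

\begin{proof}
\emph{The fixed point.} Let $u$ be the function $U_w$ on worlds on $[k]$, and put
\[
f=u-\sum_{S\subseteq[k]}\frac{\log q^g(X_S\mid X_{\subsetneq S})}{(k)_{|S|}},\qquad
\Gamma_j(g,u)=(k)_j\,\bigl(\EE_{q^g}[f\mid X_{\subseteq[j]}]\bigr)^\circ .
\]
Here $\circ$ subtracts the average over $X_{[j]}$. The map $\Gamma$ is analytic and takes values in $\mathcal G$. Up to a constant and terms of second order in $(g,u)$, the function $f$ equals $u-\sum_Sg_{|S|}(X_{\subseteq S})/(k)_{|S|}$. Under $q^0$, a term with $S\not\subseteq[j]$ has conditional mean zero, and a term with $S\subsetneq[j]$ is removed by $\circ$. So, up to terms of second order,
\begin{equation}\label{eq:linear}
\Gamma_j(g,u)=-g_j+(k)_j\,\bigl(\EE_{q^0}[u\mid X_{\subseteq[j]}]\bigr)^\circ .
\end{equation}
By the implicit function theorem, $\Gamma=0$ has an analytic solution $g=O(\|w\|)$ for small $\|w\|$. It can be computed by iterating the contraction $g\mapsto g+\Gamma(g,u)$. Fix this solution and write $q=q^g$. Then $f$ is within $O(\|w\|)$ of a constant, and for every $S\subseteq[k]$ the function $\EE_q[f\mid X_{\subseteq S}]$ does not depend on $X_S$.

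\emph{Comparison with local models.} Let $\nu$ be a local model on $[n]$. We may assume that $Y_S$ contains a copy of $X_S$, as this does not change $\Psi_w(\nu)$. Let $D_S$ be the expected divergence of $\nu(X_S\mid Y_{\subsetneq S})$ from $q(X_S\mid X_{\subsetneq S})$, and let $D=\sum_SD_S/(n)_{|S|}$. Then
\[
\Psi_w(\nu)=\binom nk^{-1}\sum_{|K|=k}\EE_\nu f(X_{\subseteq K})-D,\qquad\Psi_w(q)=\EE_qf.
\]

Fix $K$. Let $\nu_0$ draw each $X_S$ as $q$ does and then draw $Y_S$ from $\nu(Y_S\mid X_S,Y_{\subsetneq S})$, completed arbitrarily where it is undefined. On the subsets of $K$, the density of $\nu$ with respect to $\nu_0$ is $\prod_S(1+z_S)$, where
\[
1+z_S=\nu(X_S\mid Y_{\subsetneq S})/q(X_S\mid X_{\subsetneq S}).
\]
Let $\prec$ be a linear order on these subsets that refines the order by size. Telescoping twice gives
\[
\prod_S(1+z_S)-1=\sum_Sz_S\prod_{I\subsetneq S}(1+z_I)
+\sum_{\substack{S'\prec S\\S'\not\subseteq S}}z_Sz_{S'}\prod_{I\prec S'\text{ or }I\subsetneq S}(1+z_I).
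\]
We multiply this by $f-\EE_qf$ and integrate against $\nu_0$.

The terms of the first sum contribute nothing. Indeed, under $\nu_0$ the variables $Y_{\subseteq S}$ are independent of $X$ given $X_{\subseteq S}$. So we may replace $f$ by $\EE_q[f\mid X_{\subseteq S}]$, which depends only on $X_{\subsetneq S}$, while $z_S$ has mean zero given $Y_{\subsetneq S}$.

In the second sum we use $2|z_Sz_{S'}|\le z_S^2+z_{S'}^2$. The remaining product turns $\nu_0$ into a probability measure under which $Y_{\subsetneq S}$ is distributed as under $\nu$, while $X_S$ is drawn as under $q$. The same holds for $S'$. The kernels of $q$ are bounded below, so by Pinsker's inequality the mean of $z_S^2$ is $O(D_S)$. Altogether,
\[
\EE_\nu f(X_{\subseteq K})-\EE_qf=O\Bigl(\|w\|\sum_{S\subseteq K}D_S\Bigr),
\]
with a constant that depends only on the signature and $k$. The average of $\sum_{S\subseteq K}D_S$ over $K$ is at most $k^rD$. For $\omega$ small enough we therefore have
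\[
\Psi_w(\nu)\le\EE_qf-D/2 .
\]

\emph{Queries.} By the chain rule and Pinsker's inequality, $|\EE_\nu t_\psi-q(\psi)|\le c_\psi\sqrt D$, where $c_\psi$ depends only on $r$ and the number of variables of $\psi$. Add $\psi$ to the network with weight $s$. Taking $\nu=q$ for the lower bound, we find
\[
0\le G_n(w,s)-\EE_qf-s\,q(\psi)\le\sup_{D\ge0}\bigl(|s|c_\psi\sqrt D-D/2\bigr)=c_\psi^2s^2/2 .
\]
By Corollary \ref{cor:free}, applied with a larger $k$ if necessary, the same holds for $F(w,s)$. So its derivative at $s=0$ is $q(\psi)$, and $\PP_n(\psi)\to q(\psi)$ by Theorem \ref{thm:limit}(b). First-order queries follow from Theorem \ref{thm:limit}(c).

Finally, let $a$ be an instance of $\alpha$ whose set of elements is $[j]$, where $j$ is the level of $\alpha$. By (\ref{eq:linear}),
\[
q(a)=\tfrac12+\mathrm{Cov}_{q^0}(1_a,g_j)+O(\|w\|^2)=\tfrac12+(k)_j\,\mathrm{Cov}_{q^0}(1_a,u)+O(\|w\|^2).
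\]
A proportion $1/(k)_j$ of the injective groundings of $\varphi_i$ in $[k]$ sends a given $\alpha'$ to $a$, and each of them has covariance $\frac14\mathrm{Inf}(\alpha',\varphi_i)$ with $1_a$. Groundings that do not contain $a$ have covariance $0$.
\end{proof}

\section{Dependence on the Weights}

Theorem \ref{thm:small} describes the effect of small weights. In this section the weights are arbitrary.

\subsection{The Literals of a Simple Formula}

We first return to the formulas for which every scaling of the weight fails.

\begin{theorem}\label{thm:literals}
Let $\varphi$ be a simple formula with $l$ literals, and let $\alpha$ be one of these literals. In the level-scaled network $\varphi:w$, for all $w$ and all $n\ge k$,
\[
|w|\,\sigma(-|w|)^{l+2}\ \le\ \mathrm{sgn}(w)\bigl(\PP_n(\alpha)-\tfrac12\bigr)\ \le\ \sigma(|w|)-\tfrac12 .
\]
\end{theorem}

\begin{proof}
As before, we may assume that $\varphi$ is a conjunction of atoms. Let $a$ be an injective instance of $\alpha$, of level $j$. Write $\Delta_a$ for the change in a function when $a$ is switched from false to true. A proportion $1/(n)_j$ of the injective groundings contains $a$, so $0\le\Delta_at_\varphi\le1/(n)_j$. Hence $\delta=(n)_j\Delta_aV_j$ lies between $0$ and $w$. Since $\PP_n(a)=\EE\,\sigma(\delta)$, the upper bound follows. We also see that Proposition \ref{prop:basic}(c) holds here with the bound $p=\sigma(-|w|)$.

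By Jensen's inequality at each step of the recursion, adding any function $f$ of the world to $U_w$ raises $V_j$ by at least $\EE[f\mid X_{\le j}]$. Let $f$ be the change in $U_w$ caused by flipping $a$. Let $B$ be the event that $a$ is false if $w>0$, and that $a$ is true if $w<0$. On $B$ we have $f=|w|\Delta_at_\varphi$, and therefore
\[
\EE|\delta|\ge|w|\,(n)_j\,\EE[1_B\,\Delta_at_\varphi]\ge|w|\,p^l .
\]
The last step holds because any assignment to the $l$ atoms of a grounding has probability at least $p^l$. Since $\sigma'\ge p^2$ on $[-|w|,|w|]$, the lower bound follows.
\end{proof}

\subsection{Strict Monotonicity in Arbitrary Networks}

We say that a formula meets the \emph{sign condition} if its truth value depends on an atom of highest level whose relation symbol occurs in the formula only positively or only negatively. Every conjunction of atoms meets this condition, and so does $R(x,y)\wedge Q(x)\to Q(y)$.

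\begin{theorem}\label{thm:strict}
Let $\varphi_i$ meet the sign condition, and let the other formulas be arbitrary. For every $W>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\bigl(\PP_{w+s\ee_i,n}(\varphi_i)-\PP_{w,n}(\varphi_i)\bigr)\ge cs
\]
whenever $s>0$ and both $w$ and $w+s\ee_i$ have norm at most $W$.
\end{theorem}

\begin{proof}
Let $\alpha$ be the atom from the sign condition, $j$ its level and $l$ the number of distinct atoms in $\varphi_i$. We may assume that the symbol of $\alpha$ occurs positively. Fix $n$, $\mathcal Y$ and $w$ with $\|w\|\le W$. Let $G(w)$ be the maximum of $\Psi_w$ over the compact set of local models with this $\mathcal Y$, and let $\nu$ attain it.

We first show that $\nu$ is not degenerate. Let $a$ be an atom in the cell of $S$. Fix values of $Y_{\subsetneq S}$ and of the rest of the cell that have probability $\pi>0$, and let $\theta$ be the conditional probability of $a$. By flipping $a$ at random on this event and keeping $Y_S$, we can move $\theta$ to any $\theta'\in[0,1]$. No kernel reads $X_S$, so the entropy part of $\Psi_w$ changes by exactly $\pi(H_2(\theta')-H_2(\theta))/(n)_{|S|}$. By (\ref{eq:flip}), $\EE U_w$ changes by at most $\pi|\theta'-\theta|k^rW/(n)_{|S|}$. Maximality therefore forces
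\[
p\le\theta\le1-p,\qquad\text{where }p=\sigma(-k^rW).
\]
Given these values, $a$ is independent of all other atoms of level at most $|S|$. So any assignment to $l$ ground atoms has probability at least $p^l$ under $\nu$.

For every $j$-element set $S$, choose an instance $a_S$ of $\alpha$ in its cell. Let $\theta_S$ be its conditional probability as above, and put $z_S=1_{a_S}-\theta_S$. For $|\tau|\le\frac12$, multiplying the kernel at each such $S$ by $1+\tau z_S$ gives a local model $\nu_\tau$ with the same $\mathcal Y$.

The second derivatives of $\Psi_w(\nu_\tau)$ and of $M(\tau)=\EE_{\nu_\tau}t_{\varphi_i}$ are bounded by a constant $C\ge1$ that depends only on $k$, $b$ and $W$. To see this, note that each entropy term of level $j$ is a constant plus $\EE_\nu H_2(\theta_S+\tau\theta_S(1-\theta_S))$, which has second derivative at most $1$ in absolute value. The remaining part of $\Psi_w(\nu_\tau)$, and $M(\tau)$ itself, is an average over $k$-element sets $K$ of expectations under $\nu$ of a bounded function times $\prod_{S\subseteq K,|S|=j}(1+\tau z_S)$.

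Since $t_{\varphi_i}$ depends only on $X_{\le j}$, we have
\[
M'(0)=\sum_{|S|=j}\EE_\nu[z_S\,t_{\varphi_i}]=\sum_{|S|=j}\EE_\nu\bigl[\theta_S(1-\theta_S)\,\Delta_{a_S}t_{\varphi_i}\bigr].
\]
By the sign condition, switching $a_S$ to true falsifies no grounding. A proportion $1/(n)_j$ of the injective groundings sends $\alpha$ to $a_S$, and each of these is changed by the switch with probability at least $p^l$. Hence $M'(0)\ge\kappa$, where $\kappa=p^{l+2}/j!$.

For $0<s\le1$, take $\tau=\kappa s/(2C)$, and use $\nu_{\pm\tau}$ as candidates at $w\pm s\ee_i$. This gives
\[
G(w+s\ee_i)+G(w-s\ee_i)-2G(w)\ge-C\tau^2+s(2\kappa\tau-C\tau^2)\ge\frac{\kappa^2s^2}{2C}.
\]
Letting first $|\mathcal Y|$ and then $n$ tend to infinity, we obtain the same bound for $F$. By convexity, the corresponding second difference of $F_n$ is at most $s(\PP_{w+s\ee_i,n}(\varphi_i)-\PP_{w-s\ee_i,n}(\varphi_i))$. This proves the claim with $c=\kappa^2/(4C)$ for segments of length at most $2$. Longer segments can be subdivided.
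\end{proof}

The sign condition cannot simply be dropped. For $R(x)\leftrightarrow R(y):w$, the equation $\Gamma=0$ is solved by $g=0$, so the asymptotic probability of the formula is $\frac12$ for all small $w$.

\section{Discussion}

We close with consequences for DA-MLNs, for learning and for projectivity.

\subsection{DA-MLNs with Equal Connection Numbers}

\begin{corollary}\label{cor:balanced}
Consider a DA-MLN in which no atom repeats a variable and the literals of each formula have equal connection numbers. Wherever $\partial F/\partial w_i$ exists, and in particular for almost all $w$, the DA-MLN probability of $\varphi_i$ converges to $\partial F/\partial w_i$ and is computed by the algorithm.
\end{corollary}

\begin{proof}
Each formula uses symbols of one arity only. So $U_w=\sum_jU^{(j)}$, where $U^{(j)}$ reads only injective instances of $j$-ary symbols, and
\[
F_n(w)-F_n(0)=\sum_j\frac1{(n)_j}\log\EE_{q^0}\exp\bigl((n)_jU^{(j)}\bigr).
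\]
The DA-MLN is a product over the arities $j$ of distributions proportional to $\exp(n^j\hat U^{(j)})$, where $\hat U^{(j)}$ uses proportions among all groundings. Since $\hat U^{(j)}=U^{(j)}+O(1/n)$, the convex functions $\sum_jn^{-j}\log\EE_{q^0}\exp(n^j\hat U^{(j)})$ converge to $F(w)-F(0)$. Their derivatives in $w_i$ therefore converge wherever $\partial F/\partial w_i$ exists. These derivatives are the DA-MLN probabilities of $\varphi_i$, up to $O(1/n)$.
\end{proof}

\subsection{Random Sampling}

Call the left side of (\ref{eq:tele}) the \emph{scaled log-likelihood} of $X$. It weighs each level inversely to its number of tuples, and it is concave in $w$. It can be approximately maximised on a sample whose size does not depend on $n$, with no assumption on how the data arose.

\begin{proposition}
Let $X$ be any world on $[n]$, and let $A$ be a uniformly random subset of size $m\ge k$. Let $\hat w$ maximise the scaled log-likelihood of $X_{\subseteq A}$ over $\|w\|\le W$, and let $\eta>0$. With probability at least $1-2d\exp(-\eta^2m/(2k^2))$, the scaled log-likelihood of $X$ at $\hat w$ is within $2\eta W+2\rho_m(W+b)$ of its maximum over $\|w\|\le W$.
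\end{proposition}

\begin{proof}
The proportion $t_{\varphi_i}(X_{\subseteq A})$ has mean $t_{\varphi_i}(X)$, and exchanging one element of $A$ changes it by at most $k/m$. Reveal the elements of $A$ one by one. By Azuma's inequality, all $d$ proportions are within $\eta$ of their means with the stated probability. By (\ref{eq:tele}) and Corollary \ref{cor:free}, the two scaled log-likelihoods then differ by at most $\eta W+\rho_m(W+b)$ for all $\|w\|\le W$.
\end{proof}

\subsection{Projective Families of Distributions}

Every projective family $q^g$ is represented exactly, for all $n\ge r$, by a single level-scaled network. Indeed, $\sum_S\log q^g(X_S\mid X_{\subsetneq S})/(n)_{|S|}$ is a fixed linear combination of proportions. If we take it as $U_w$, then $V_j$ is the same sum restricted to $|S|\le j$, and so $\PP_n=q^g$.

\section{Conclusion}

No scaling of the weight serves all the literals of a simple formula that mixes levels. Scaling one level at a time does, and it is forced by (S1)--(S3). Under this semantics, undirected networks of any arity have asymptotic probabilities that can be computed and that respond to the weights, in the precise sense of Theorems \ref{thm:limit}--\ref{thm:strict}.

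Three limitations remain. On a fixed domain, a level-scaled network is in general not an ordinary MLN with the same formulas, so existing inference algorithms have to be adapted. At large weights we prove convergence of a query with free variables only where the corresponding derivative of $F$ exists, and elsewhere we only have the bounds of Theorem \ref{thm:limit}(a). Finally, the rate $\rho_m$ is polynomial for each fixed arity but too slow for practical use, and we have not determined the optimal one.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asadi, A. R., Abbe, E. (2020). Maximum multiscale entropy and neural network regularization. arXiv:2006.14614.
\item Austin, T., Tao, T. (2010). Testability and repair of hereditary hypergraph properties. \emph{Random Structures \& Algorithms} 36.
\item Carenini, G., Seth, C. (2026). Testing implies distance estimation with polynomial loss. arXiv:2611.04276.
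\item Chatterjee, S., Dembo, A. (2016). Nonlinear large deviations. \emph{Advances in Mathematics} 299.
\item Chatterjee, S., Diaconis, P. (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41.
\item Chen, F., Weitk\"amper, F., Malhotra, S. (2024). Understanding domain-size generalization in Markov logic networks. \emph{ECML PKDD}.
\item Contucci, P., Kurchan, J., Mingione, E. (2019). Equilibrium and dynamics of a multi-bath Sherrington--Kirkpatrick model. \emph{Journal of Physics A} 52.
\item Fagin, R. (1976). Probabilities on finite models. \emph{Journal of Symbolic Logic} 41.
\item Jaeger, M., Schulte, O. (2018). Inference, learning, and population size: projectivity for SRL models. arXiv:1807.00564.
\item Jain, D., Barthels, A., Beetz, M. (2010). Adaptive Markov logic networks: learning statistical relational models with dynamic parameters. \emph{ECAI}.
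\item Jain, V., Koehler, F., Mossel, E. (2018). The vertex sample complexity of free energy is polynomial. \emph{COLT}.
\item Jain, V., Koehler, F., Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}.
\item Koponen, V. (2025). Domain size asymptotics for Markov logic networks. arXiv:2509.04192.
\item Ku\v{z}elka, O., Wang, Y., Davis, J., Schockaert, S. (2018). Relational marginal problems: theory and estimation. \emph{AAAI}.
\item Mittal, H., Bhardwaj, A., Gogate, V., Singla, P. (2019). Domain-size aware Markov logic networks. \emph{AISTATS}.
\item Poole, D., Buchman, D., Kazemi, S. M., Kersting, K., Natarajan, S. (2014). Population size extrapolation in relational probabilistic modelling. \emph{SUM}.
\item Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
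\item Richardson, M., Domingos, P. (2006). Markov logic networks. \emph{Machine Learning} 62.
\item Schulte, O., et al. (2014). Fast learning of relational dependency networks. arXiv:1410.7835.
\item Tousinejad, Y., Koponen, V. (2026). Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715.
\item Weitk\"amper, F. (2021). Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140.
\end{list}

\end{document}
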